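\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\eps}{\varepsilon}
\newcommand{\MDA}{\mathsf{MinDisAgree}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Cs}{\mathcal{C}^*}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Block}{\mathsf{Block}}

\title{Approximate Correlation Clustering on General Graphs Using Few or Faulty Same-Cluster Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Ailon, Bhattacharya and Jaiswal (LATIN 2018) used same-cluster queries to approximate correlation clustering on complete unweighted graphs, and asked what can be done when the oracle makes mistakes. We study arbitrary weighted graphs with no restriction on the number of clusters. This problem contains Multicut. Without an oracle, the best known polynomial-time ratio is $O(\log n)$, and every constant ratio is Unique-Games-hard.

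Suppose that the answer for each pair is wrong independently with a known probability $p<1/2$, and that asking again returns the same answer. For all fixed $p$ and $\eps>0$, we give a polynomial-time algorithm that makes $O(n^{1+\eps})$ queries and has expected approximation ratio $2+\eps$. The ratio does not deteriorate as $p$ approaches $1/2$. It improves to $1+\eps$ when $p$ is at most a small constant times $\eps^2$.

For an exact oracle and any budget of $q\ge1$ queries, we obtain ratio $1+O(\log(1+n/q))$ with probability $0.9$. Hence $\delta n$ queries give a constant ratio for every fixed $\delta>0$. Assuming the Unique Games Conjecture and $\mathsf{NP}\not\subseteq\mathsf{P/poly}$, no polynomial-time algorithm achieves a constant ratio with $n^{1-\Omega(1)}$ queries.
\end{abstract}

\section{Introduction}

An instance of correlation clustering is a graph on a set $V$ of $n$ vertices, with a set $E^+$ of positive edges and a set $E^-$ of negative edges. Each edge $e$ has a positive integer weight $w_e$, and a pair of vertices may have no edge. A partition of $V$ pays for the positive edges between its parts and for the negative edges inside its parts. The problem $\MDA$ asks for a partition of least cost. The Multicut problem is the special case in which the negative edges are too heavy to be violated.

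Bansal et al.~\cite{BBC} gave a constant-factor approximation for complete unweighted graphs. For general graphs the best known guarantee is much weaker.

\begin{theorem}[Charikar et al.~\cite{CGW}, Demaine et al.~\cite{DEFI}]\label{thm:old}
$\MDA$ on general weighted graphs has a deterministic polynomial-time $O(\log n)$-approximation.
\end{theorem}

Chawla et al.~\cite{CKKRS} showed that, under the Unique Games Conjecture (UGC), it is $\mathsf{NP}$-hard to approximate Multicut within any constant.\footnote{A proof of UGC has been announced~\cite{UGT}. We keep it as a hypothesis.}

In the semi-supervised active clustering (SSAC) framework of Ashtiani et al.~\cite{AKB}, an algorithm may ask an oracle whether two vertices lie in the same cluster of a fixed clustering $\Cs$. Ailon et al.~\cite{ABJ} showed that on complete unweighted graphs with $k$ clusters, $\mathrm{poly}(k/\eps)\log n$ queries to an optimal $\Cs$ give a $(1+\eps)$-approximation. They posed the problem of handling a faulty oracle. Their algorithm relies on density: a small random sample of vertices says how most other vertices should be placed.

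We ask whether a weak oracle can overcome the hardness of the general problem. An oracle can be weak because it is often wrong, or because it is rarely consulted. For the first case we use the following standard model~\cite{MS}.

\begin{quote}
{\em Faulty oracle}: Let $p=1/2-\gamma$ be known, with $0<\gamma\le1/2$. The correct answer for each unordered pair is flipped independently with probability $p$. The flips are made once, so repeating a query does not help.
\end{quote}

Our algorithms do not need $\Cs$ to be optimal. They compete with $\cost(\Cs)$ for any $\Cs$ that is fixed before the flips. Their output may have any number of clusters.

\begin{theorem}[Main result: Faulty oracle]\label{thm:faulty}
Let $0<\eps<1$. There is a randomized algorithm for $\MDA$ on general weighted graphs that uses a faulty oracle and has the following guarantees.
\begin{enumerate}
\item For every $p<1/2$, its expected cost is at most $(2+\eps)\,\cost(\Cs)$.
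\item If $p\le c\,\eps^2$, where $c>0$ is an absolute constant, its expected cost is at most $(1+\eps)\,\cost(\Cs)$.
\end{enumerate}
The expectation is over the flips and the algorithm's coins. With $f=2^{O(\eps^{-4}\gamma^{-6})}$, the algorithm makes at most $f\cdot n^{1+\eps}$ queries, and its running time is $f$ times a fixed polynomial in the input length.
\end{theorem}

For example, an oracle that is right $51\%$ of the time yields a $2.01$-approximation for Multicut. The second part gives the $(1+\eps)$ guarantee sought in~\cite{ABJ}, on all weighted graphs. It differs from the question asked there in two respects: the error rate must be small in terms of $\eps$, and the output is not limited to $k$ clusters.

One cannot prove this theorem by recovering $\Cs$, since small clusters are hidden by the noise. Being right on most edges is not enough either, since one wrong decision on a heavy edge may cost arbitrarily more than $\Cs$. We instead construct a nearly free refinement of $\Cs$ whose parts can be explored locally. An exploration that has found $s$ members of a cluster has met only $O(s^3/\eps)$ non-members, while a vote by those $s$ members errs with probability $e^{-\Omega(\gamma^2s)}$. The errors are therefore summable, and we can afford to list all likely error patterns. A linear program then selects among the resulting candidate clusters.

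Our second result covers every query budget.

\begin{theorem}[Main result: Few queries]\label{thm:few}
There is a randomized polynomial-time algorithm for $\MDA$ on general weighted graphs that, given $q\ge1$, makes at most $q$ queries to an exact oracle and with probability at least $0.9$ returns a clustering of cost at most
\[
\bigl(1+O(\log(1+n/q))\bigr)\cdot\cost(\Cs).
\]
With a faulty oracle and $q\le n$, the same holds with the ratio $O(\log(n/q)+\log\log n+\log(1/\gamma))$.
\end{theorem}

The interesting range is $q\ll n$, where most vertices never appear in a query. The bound does not depend on the number $k$ of clusters, although finding the cluster of a single vertex can take about $k$ queries. We use the queries to correct a semidefinite relaxation, and a log-determinant potential bounds the number of corrections.

Finally, a direct-sum argument shows that polynomially fewer than $n$ queries are of little use.

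\begin{theorem}[Lower bound]\label{thm:lower}
Fix $0<\beta<1$ and a nondecreasing function $\alpha$. Suppose that a polynomial-time algorithm for $\MDA$ on general weighted graphs makes at most $n^{1-\beta}$ queries to an exact oracle for an optimal clustering, and has ratio $\alpha(n)$ with probability at least $0.9$. Then polynomial-size circuits achieve ratio $20\,\alpha(n^{O(1/\beta)})$ with no oracle. In particular, $\alpha$ is unbounded if UGC holds and $\mathsf{NP}\not\subseteq\mathsf{P/poly}$.
\end{theorem}

An exact oracle can simulate a faulty one. So under these hypotheses the query exponent in Theorem~\ref{thm:faulty} is optimal up to $\eps$. Also, an $o(\log n)$ ratio in Theorem~\ref{thm:few} for $q\le n^{1-\beta}$ would give a nonuniform improvement of Theorem~\ref{thm:old}. We prove the lower bound in Section~\ref{sec:lower} and the two main results in Section~\ref{sec:upper}.

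\paragraph{Related Works}
Saha and Subramanian~\cite{SS} find an optimal clustering of a complete unweighted graph with a number of exact queries that is at most twice the optimal cost. Mazumdar and Saha~\cite{MS} recover large clusters from a faulty oracle, and use majority votes against known cluster members as we do. Predictions of individual variables have been studied for Max-Cut and other constraint satisfaction problems~\cite{CDGLP,GMM}.

The closest antecedent of our ratio $2+\eps$ is the work of Gupta et al.~\cite{GLLMW} on cutting a graph into parts of bounded size. They enumerate candidate parts and apply the rounding of Kleinberg and Tardos~\cite{KT}; see also the cluster LP of Cao et al.~\cite{CCLLNV}. Lemma~\ref{lem:select} adapts this rounding so that correctly guessed parts avoid the factor two. Our refinement is a variant of Karger's random contraction~\cite{Kar}, simulated locally in the manner of~\cite{NO,HKNO}. The count of error patterns is a guessing argument of the kind used in sequential decoding~\cite{Ari}.

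Charikar et al.~\cite{CMM} and Manurangsi and Trevisan~\cite{MT} exploit the fact that metrics with small balls are easier to round. They deal with the large balls through hierarchies of exponential size, whereas Theorem~\ref{thm:few} uses queries and polynomial time. Christiano~\cite{Chr} used a log-determinant regularizer for online learning of pairwise labels. Our rounding of small balls is that of~\cite{CKR,FRT}.

\section{Query Lower Bounds}\label{sec:lower}

\begin{proof}[of Theorem~\ref{thm:lower}]
Instances of optimum zero are solved by the connected components of $E^+$. Fix a number of vertices $N$ and an input length $b$. Consider the finitely many pairs $(G,\lambda)$, where $G$ is such an instance and $\lambda$ is a power of two with $\lambda\le\mathrm{OPT}(G)<2\lambda$. Divide the weights by $\lambda$, so that the optimum lies in $[1,2)$. A common power of two restores integrality whenever needed. Fix an optimal clustering for each instance.

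Let $\mu$ be any distribution on these instances, and let $m=(10N)^{\lceil1/\beta\rceil}$. Run the algorithm on the disjoint union of $m$ independent samples from $\mu$, with $\Cs$ the union of their fixed clusterings. It makes at most $(mN)^{1-\beta}\le m/10$ queries, so at most $m/10$ samples contain a queried pair. With probability at least $0.9$ its total cost is at most $2m\,\alpha(mN)$, and then at most $m/10$ samples cost more than $20\,\alpha(mN)$. Hence, with probability at least $0.7$, the sample at a random position $i$ contains no queried pair and costs at most $20\,\alpha(mN)$.

By averaging, we can fix $i$, the coins, and the other samples with their clusterings, while keeping this probability. Answer every query inside sample $i$ with No. This gives an oracle-free circuit of size $\mathrm{poly}(b)$ that succeeds with probability at least $0.7$ under $\mu$.

By the minimax theorem, some distribution on such circuits succeeds with probability at least $0.7$ on every pair $(G,\lambda)$. By a union bound, there are $O(b)$ circuits such that every pair is handled by one of them. Run them all, for each of the $O(b)$ possible values of $\lambda$, and return the cheapest clustering. The last assertion follows from the hardness result of~\cite{CKKRS}. \qed
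\end{proof}

\section{Algorithms for General Graphs in SSAC Framework}\label{sec:upper}

Write $\cut(\cP)$ for the weight of the positive edges between the parts of a partition $\cP$. Put $\cost^*=\cost(\Cs)$ and $\cut^*=\cut(\Cs)\le\cost^*$. A positive edge is {\em crossing} if $\Cs$ cuts it. If $\cP$ refines $\Cs$, then
\begin{equation}\label{eq:refine}
\cost(\cP)\le\cost^*+\cut(\cP)-\cut^*.
\end{equation}

\subsection{Few Queries}

When $q$ is a large multiple of $n$, random contraction suffices.

\begin{lemma}\label{lem:contract}
Let $0<\eta\le1$. On a graph with at most $n$ vertices, $\lceil16n/\eta\rceil$ exact queries suffice to find a refinement $\cQ$ of $\Cs$ that has $\cut(\cQ)\le(1+\eta)\cut^*$ with probability at least $1-e^{-3n}$.
\end{lemma}

\begin{proof}
Start with singletons. Repeatedly sample a positive edge between two different parts, with probability proportional to its weight. Query it, and merge the two parts if the answer is Yes. While the cut weight exceeds $(1+\eta)\cut^*$, a query causes a merge with probability at least $\eta/2$. There are fewer than $n$ merges in all. A binomial variable with mean at least $8n$ is below $n$ with probability at most $e^{-3n}$. \qed
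\end{proof}

This proves Theorem~\ref{thm:few} for $16n\le q\le n^2$. For larger $q$ we can query all pairs. For smaller budgets, fix an integer $2\le T\le n$. We will obtain ratio $O(\log T)$ with $O(n/T)$ exact queries. We may assume that the optimum is nonzero, so $\cost^*\ge1$.

Let $\cX$ be the set of positive semidefinite $n\times n$ matrices $X$ with entries in $[0,1]$ and unit diagonal such that $d(u,v)=1-X_{uv}$ obeys the triangle inequality. Put
\[
\cost(X)=\sum_{uv\in E^+}w_{uv}(1-X_{uv})+\sum_{uv\in E^-}w_{uv}X_{uv},
\]
and let $\cX_\Lambda=\{X\in\cX:\cost(X)\le\Lambda\}$. The same-cluster indicator matrix $X^*$ of $\Cs$ lies in $\cX$ and has cost $\cost^*$.

Call a vertex {\em heavy} if at least $T$ vertices lie within distance $0.01$ of it. Call $X$ {\em separated} if no two heavy vertices have distance in $[0.1,0.9]$.

\begin{lemma}\label{lem:round}
A separated $X$ can be rounded in polynomial time to a clustering of expected cost $O(\log T)\,\cost(X)$.
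\end{lemma}

\begin{proof}
On heavy vertices, having distance less than $0.1$ is an equivalence relation. Choose one representative per class; these are more than $0.9$ apart. Draw $\rho$ uniformly from $[0.1,0.2]$, and make the ball of radius $\rho$ around each representative a cluster. These balls are disjoint and contain all heavy vertices. Independently, draw $\rho'$ uniformly from $[1/400,1/200]$ and a uniformly random order of $V$. Assign each remaining vertex to the first vertex within distance $\rho'$ of it, and cluster by this assignment.

Every cluster has diameter at most $0.4$, so a negative edge $uv$ inside a cluster has $X_{uv}\ge0.6$. Now let $uv$ be positive. If $d(u,v)>1/400$, it is cut with probability at most $1\le400\,d(u,v)$. Otherwise only one representative can affect it, and the first stage cuts it with probability at most $10\,d(u,v)$.

The second stage matters only if $u$ is not heavy. Then fewer than $T$ vertices are within $1/200$ of $\{u,v\}$. Sort them by distance to $\{u,v\}$. For the $j$th one to split the edge, $\rho'$ must fall in an interval of length at most $d(u,v)$, and that vertex must precede the $j-1$ closer ones in the random order. The total probability is at most $400\,d(u,v)\sum_{j\le T}1/j$. \qed
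\end{proof}

A {\em test} is a linear function $\ell(X)=T^{-2}\sum_{u\in B,\,v\in B'}X_{uv}$ with $|B|=|B'|=T$. The value $\ell(X^*)$ can be estimated by querying random pairs.

\begin{lemma}\label{lem:tests}
If $X\in\cX$ is not separated, we can find three tests such that at least one of them has $|\ell(X)-\ell(X^*)|>0.01$.
\end{lemma}

\begin{proof}
Take heavy $u,v$ with $d(u,v)\in[0.1,0.9]$. Take $T$-sets $B$ and $B'$ within distance $0.01$ of $u$ and $v$, respectively. On $X$, the tests $(B,B)$ and $(B',B')$ have value at least $0.98$, and $(B,B')$ has value in $[0.08,0.92]$. Suppose the three values on $X^*$ are within $0.01$ of these. Then each of $B,B'$ has at least a $0.97$ fraction of its vertices in one cluster. The value of $(B,B')$ on $X^*$ is thus at least $0.94$ if the two clusters coincide, and at most $0.06$ if they do not. Both are contradictions. \qed
\end{proof}

Our potential is $\Phi(X)=\ln\det(I+X/T)$. On $\cX$ we have $0\le\Phi(X)\le\mathrm{tr}(X)/T=n/T$. Although its range is small, it is strongly concave in the direction of every test.

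\begin{lemma}\label{lem:concave}
For all $X,X'\in\cX$ and every test $\ell$,
\[
\Phi\Bigl(\frac{X+X'}2\Bigr)\ge\frac{\Phi(X)+\Phi(X')}2+\frac{(\ell(X)-\ell(X'))^2}{32}.
\]
\end{lemma}

\begin{proof}
Let $M=TI+(X+X')/2$ and $H=\frac12M^{-1/2}(X-X')M^{-1/2}$. The left side exceeds $(\Phi(X)+\Phi(X'))/2$ by $-\frac12\ln\det(I-H^2)\ge\frac12\|H\|^2$, where $\|\cdot\|$ is the operator norm. Write $\ell(X)=b^\top Xb'$ with $b=\mathbf1_B/T$ and $b'=\mathbf1_{B'}/T$. Since $b^\top Mb\le2$ and $b'^\top Mb'\le2$, we have $|\ell(X)-\ell(X')|\le4\|H\|$. \qed
\end{proof}

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
$\mathsf{FewQueries}(T)$\\
Constants: $\kappa=10^{-6}$ and $t_0=\lceil3n/(\kappa T)\rceil$.\\[3pt]
(1) Set $F=\Phi$, and let $\Lambda$ be twice the total edge weight.\\
(2) Find $X\in\cX_\Lambda$ that maximizes $F$ to within $\kappa$. If this fails, go to (5).\\
(3) If $X$ is separated, record it and halve $\Lambda$. Otherwise perform a {\em round}: for each test $\ell$ of Lemma~\ref{lem:tests}, obtain an estimate $\hat\ell$ of $\ell(X^*)$ with mean squared error at most $\kappa/1200$, and subtract $(\ell(\cdot)-\hat\ell)^2$ from $F$.\\
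(4) If $\Lambda\ge1$ and fewer than $t_0$ rounds have been performed, go to (2).\\
(5) Apply Lemma~\ref{lem:round} to the last recorded matrix. If there is none, return singletons.
\end{minipage}}
\end{center}

The function $F$ is always concave. While $\Lambda\ge2\cost^*$, the set $\cX_\Lambda$ contains a ball of radius $2^{-\mathrm{poly}}$ in the off-diagonal coordinates. To see this, move $X^*$ slightly towards the matrix whose off-diagonal entries all equal $1/2$. So in this range the ellipsoid method carries out step (2) in polynomial time.

\begin{proof}[of Theorem~\ref{thm:few}]
Consider the part of the run in which $\Lambda\ge2\cost^*$. Let $\Psi$ be the current maximum of $F$ over $\cX_\Lambda$. Initially $\Psi\le n/T$, and halving $\Lambda$ cannot increase it. Let $\xi_i$ be the sum of the three squared estimation errors in round $i$, with $\xi_i=0$ if that round is not performed.

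In round $i$, let $X$ be the matrix from step (2), and let $\ell$ be a test of that round with $|\ell(X)-\ell(X^*)|>0.01$. For any $X'\in\cX_\Lambda$, Lemma~\ref{lem:concave} and $F((X+X')/2)\le\Psi$ give
\[
F(X')\le\Psi+\kappa-\tfrac1{16}(\ell(X)-\ell(X'))^2
\]
before the update. By Cauchy--Schwarz,
\[
(\ell(X)-\ell(X'))^2+(\ell(X')-\hat\ell)^2+\xi_i\ge10^{-4}/3\ge32\kappa.
\]
After the update we therefore have $F(X')\le\Psi-\kappa+\xi_i/16$. On the other hand, after $t$ rounds $\Psi\ge F(X^*)\ge-\sum_{i\le t}\xi_i$. Hence
\begin{equation}\label{eq:rounds}
\kappa t\le n/T+2\sum_{i\le t}\xi_i.
\end{equation}
By Markov's inequality, $\sum_{i\le t_0}\xi_i\le\kappa t_0/4$ with probability at least $0.99$. In that case (\ref{eq:rounds}) rules out $t=t_0$. So a matrix is recorded for every value $\Lambda\ge2\cost^*$ in the halving sequence, and the last recorded matrix costs at most $4\cost^*$. By Lemma~\ref{lem:round} and Markov's inequality, the output costs $O(\log T)\,\cost^*$ with probability at least $0.95$.

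With an exact oracle, an estimate is the average of $O(1)$ random entries of $X^*$ in $B\times B'$. The total number of queries is $O(n/T)$. Take $T=\lceil Cn/q\rceil$ for a large constant $C$. If this exceeds $n$, use Theorem~\ref{thm:old} instead.

With a faulty oracle, let $Y_{uv}\in\{0,1\}$ be its answers. Put $\tilde X_{uv}=(Y_{uv}-p)/(2\gamma)$ and $\tilde X_{uu}=1$, so that $\Ex\tilde X=X^*$. By Hoeffding's inequality, a fixed test has $(\ell(\tilde X)-\ell(X^*))^2>\kappa/2400$ with probability at most $2e^{-\Omega(\gamma^2T^2)}$. There are at most $n^{2T}$ tests. So if $T\ge C\gamma^{-2}\ln n$, then with probability at least $0.99$ this happens for no test. Condition on such a $Y$. Averaging $O(\gamma^{-2})$ random entries of $\tilde X$ now gives the required estimates. Take $T=\lceil C\gamma^{-2}\max\{n/q,\ln n\}\rceil$, again using Theorem~\ref{thm:old} if $T>n$. \qed
\end{proof}

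\subsection{Faulty Oracle}

Set
\[
K=\lceil11/\eps\rceil,\qquad L=\lceil1000\,\gamma^{-2}\ln n\rceil,\qquad N_s=3Ks^3.
\]
We assume that $n$ exceeds $K/\gamma$ and a large absolute constant. Smaller instances can be solved exactly by dynamic programming over subsets within the stated time.

\subsubsection*{A cheap refinement.}
A {\em weighted random order} of a finite set repeatedly picks one of the remaining elements with probability proportional to its weight. Let $e_1,\dots,e_m$ be a weighted random order of $E^+$.

The following process knows $\Cs$. It maintains a partition of $V$ into {\em blocks}, each of which is active or frozen. Initially all blocks are active singletons. Every new block has a counter that starts at zero. Step $t$ treats $e_t$ as follows.
\begin{itemize}
\item If $e_t$ is crossing, each active block containing one of its ends increments its counter. A block $B$ freezes when its counter reaches $K|B|^2$.
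\item If $e_t$ joins two different active blocks in the same cluster, they merge into a new active block.
\item Otherwise nothing happens.
\end{itemize}
Let $\cP$ be the final partition. It refines $\Cs$ and does not depend on the flips.

\begin{lemma}\label{lem:cheap}
$\Ex\,\cut(\cP)\le(1+4/K)\,\cut^*$.
\end{lemma}

\begin{proof}
For an active block $B$, let $c(B)$ be the total weight of the crossing edges with an end in $B$. Let $a(B)$ be the current weight of the positive edges from $B$ to other active blocks of the same cluster. None of the latter edges has been treated yet, since treating it would have caused a merge. Also, $a(B)$ never increases during the life of $B$.

Whenever $B$ increments its counter, make a {\em charge} of $a(B)/(K|B|^2)$. If $B$ freezes, its charges add up to at least the value of $a(B)$ at that moment. A non-crossing edge cut by $\cP$ has an end in a frozen block, and it is counted in $a(B)$ when the first such block $B$ freezes. So the total charge is at least $\cut(\cP)-\cut^*$.

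Whenever $B$ takes part in a merge, issue a {\em credit} of $c(B)/(K|B|^2)$. Condition on the past, and let $W$ be the weight of the untreated edges. In the next step, an active block $B$ increments its counter with probability at most $c(B)/W$, and merges with probability exactly $a(B)/W$. Thus its expected charge is at most its expected credit.

The blocks that ever contain a given vertex have distinct sizes. So the total credit is at most
\[
\sum_{v\in V}c(\{v\})\sum_{s\ge1}\frac1{Ks^2}=\frac{\pi^2}{3K}\,\cut^*\le\frac4K\,\cut^*,
\]
which proves the lemma. \qed
\end{proof}

\subsubsection*{Local exploration.}
Fix the edge order and a vertex $v$. We compute the part of $\cP$ containing $v$ by asking questions of the form ``is $x$ in the cluster of $v$?''. For $u$ in that cluster, the procedure $\Block(u,t)$ returns the block of $u$ after step $t$, and whether it is active.

\begin{quote}
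$\Block(u,t)$: Start with $B=\{u\}$. Scan $i=1,\dots,t$, stopping if $B$ freezes. If $e_i$ has exactly one end in $B$, ask about its other end $x$. On No, increment the counter, and freeze $B$ if the counter reaches $K|B|^2$. On Yes, call $\Block(x,i-1)$; if the returned block is active, add it to $B$ and reset the counter.
\end{quote}

Correctness follows by induction on $t$. We store all answers and returned values, and never ask about $v$ itself. So the procedure runs in polynomial time and asks about each vertex at most once.

The call $\Block(v,m)$ is a decision tree that depends only on the graph and the edge order. At each node, let $A$ consist of $v$ and the vertices answered Yes so far, and let $R$ consist of the vertices answered No. The {\em size} of the node is $|A|$.

\begin{lemma}\label{lem:local}
Every node satisfies $|A|+|R|\le N_{|A|}$. With correct answers, the final set $A$ contains the part of $v$ in $\cP$, and is the same for all $v$ in that part.
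\end{lemma}

\begin{proof}
The answers leading to any node are correct for a clustering in which $A$ is a cluster. So up to that node the procedure follows an actual run of the process. Each vertex of $R$ accounts for a different counter increment of some block contained in $A$. These blocks form a laminar family, so there are at most $2|A|$ of them, and each has at most $K|A|^2$ increments. Hence $|R|\le2K|A|^3$.

Now let the answers be correct. Let $S(u,t)$ be the set of vertices on which $\Block$ is invoked in a stand-alone call $\Block(u,t)$, including $u$. It contains the returned block, and the final set $A$ is $S(v,m)$. If after step $t-1$ the block of $u$ is active, and $e_t$ joins it to a vertex $x$ of the same cluster outside the block, then $S(u,t)=S(u,t-1)\cup S(x,t-1)$. Otherwise $S(u,t)=S(u,t-1)$. In a merge, both sides receive the same union. By induction on $t$, the set $S(u,t)$ is the same for all $u$ in one block. \qed
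\end{proof}

Let $\cT_v$ be this decision tree, cut off as soon as the size reaches $L$. A leaf is {\em full} if its size is $L$. Every other leaf {\em outputs} a block. The {\em true} leaf is the one reached by correct answers, and the others are {\em false}. Let $U^*$ be the set of vertices whose true leaf is full. By Lemma~\ref{lem:local}, $U^*$ is a union of parts of $\cP$.

Until the final proof, the edge order stays fixed, and probabilities concerning the trees are over the flips.

\subsubsection*{Listing the true leaf.}
The {\em vote} of $A$ on $x\notin A$ is Yes if the oracle answers Yes on more than half of the pairs $\{x,a\}$ with $a\in A$. If $A$ lies inside one cluster, the vote decides membership in that cluster with error probability at most $e^{-2\gamma^2|A|}$.

For $J\subseteq\{1,\dots,n\}$, the {\em run with pattern $J$} descends $\cT_v$. It answers the $i$th question by the vote of the current set $A$, reversed if $i\in J$.

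\begin{lemma}\label{lem:list}
Let $\delta=\eps/9$ and $Z=\exp(3K\delta^{-3}\gamma^{-6})$. We can list at most $Z^2n^{8\delta}$ patterns such that, for each $v$, with probability at least $1-n^{-4}$ one of their runs reaches the true leaf of $\cT_v$.
\end{lemma}

\begin{proof}
Let $J^*$ be the set of positions on the true path at which the vote is wrong. The run with pattern $J^*$ reaches the true leaf. The true path does not depend on the flips. Its votes use disjoint sets of pairs, since each pairs a new vertex with earlier ones. So their errors are independent.

At the $i$th question $|A|+|R|=i$. By Lemma~\ref{lem:local}, this vote errs with probability at most $\pi_i=\exp(-2\gamma^2\lceil(i/3K)^{1/3}\rceil)$. Hence $\Pr[J^*=J]\le\pi(J):=\prod_{i\in J}\pi_i$. We have
\[
\sum_i\pi_i^\delta\le\int_0^\infty e^{-2\delta\gamma^2(x/3K)^{1/3}}dx=\frac{18K}{(2\delta\gamma^2)^3},
\]
and so $\sum_J\pi(J)^\delta=\prod_i(1+\pi_i^\delta)\le Z$.

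List the patterns with $\pi(J)\ge\tau:=(Zn^4)^{-2}$. There are at most $Z\tau^{-\delta}\le Z^2n^{8\delta}$ of them. They are closed under taking subsets, so they can be enumerated in polynomial time per pattern. The probability that $J^*$ is not listed is at most $\tau^{1-\delta}Z\le\sqrt\tau\,Z=n^{-4}$. \qed
\end{proof}

\subsubsection*{Recognizing the true leaf.}
Consider a leaf $(A,R)$ of size $s$. The {\em row} of $x\in A\cup R$ consists of the pairs $\{x,a\}$ with $a\in A\setminus\{x\}$. The leaf predicts Yes on this row if $x\in A$, and No if $x\in R$. Put $\theta=p+\gamma/8$. The leaf is {\em plausible} if in every row the oracle disagrees with the prediction at most $\theta s$ times.

For the analysis, let $C$ be the cluster of $\Cs$ that contains more than half of $A$, or $C=\emptyset$ if there is none. Call the vertices of $(A\setminus C)\cup(R\cap C)$ {\em misplaced}.

\begin{lemma}\label{lem:count}
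Every false leaf has a misplaced vertex. In the row of a misplaced vertex, the prediction differs from the correct answer on at least $s/2$ pairs. For $j\ge1$, at most $(2N_s^2)^j$ leaves of $\cT_v$ have size $s$ and exactly $j$ misplaced vertices.
\end{lemma}

\begin{proof}
If no vertex is misplaced, then $v\in A\subseteq C$ and $R\cap C=\emptyset$, so all answers are correct. If $x\in A\setminus C$, at least half of $A$ lies outside the cluster of $x$. If $x\in R\cap C$, more than half of $A$ lies inside it.

List $A\cup R$ in order of appearance, starting with $v$. There are at most $N_s$ positions. Record the positions of the misplaced vertices, and the position of the first vertex of $C$ if there is one. Given $\Cs$ and this record, we can descend the tree. No vertex before that first position is in $C$, and from that position on $C$ is known. The answer for a vertex is determined by whether it lies in $C$ and whether it is misplaced. So there are at most $N_s^j(N_s+1)\le(2N_s^2)^j$ such leaves. \qed
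\end{proof}

\begin{lemma}\label{lem:full}
With probability at least $1-n^{-3}$, the following holds for all $v$. No false full leaf of $\cT_v$ is plausible. If the true leaf $(A,R)$ is full, then it is plausible, and the vote of $A$ on every $x\notin A$ is correct.
\end{lemma}

\begin{proof}
Fix a full leaf with $j\ge1$ misplaced vertices. In each of their rows, the expected number of disagreements is at least
\[
p(L-1)+2\gamma\cdot L/2\ge\theta L+\gamma L/2.
\]
A pair lies in at most two rows. So the total over these rows is a sum of independent indicators with coefficients $1$ or $2$, whose squares add up to at most $2jL$. By Hoeffding's inequality, the leaf is plausible with probability at most $e^{-j\gamma^2L/4}\le n^{-250j}$. Our assumption on $n$ gives $K\le n$ and $L\le n^3$, so $2N_L^2\le n^{21}$. By Lemma~\ref{lem:count}, some false full leaf of $\cT_v$ is plausible with probability at most $\sum_{j\ge1}n^{-229j}$.

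A row of a true full leaf has more than $\theta L$ disagreements with probability at most $e^{-\gamma^2L/32}\le n^{-31}$. A vote of its set $A$ is wrong with probability at most $e^{-2\gamma^2L}$. A union bound finishes the proof. \qed
\end{proof}

At low noise, leaves of every size can usually be recognized. Call $v$ {\em confused} if the true leaf of $\cT_v$ is not plausible, or some false leaf of at least the same size is plausible.

\begin{lemma}\label{lem:confused}
There is an absolute constant $c_0>0$ such that, if $p\le c_0/K^2$, a vertex whose true leaf has size $r$ is confused with probability at most $1/(Kr)$.
\end{lemma}

\begin{proof}
We may assume $p\le2^{-32}$, so $1/16\le\theta<1/15$. There are three ways for $v$ to be confused.

First, the true leaf may be implausible. Then one of its rows has at least $\lfloor r/16\rfloor+1$ flips. This has probability at most
\[
N_r\,2^rp^{\lfloor r/16\rfloor+1}=O(Kp\,r^32^{-r})=O(Kp/r).
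\]

Second, a false leaf of size $s$ with $r\le s\le15$ may be plausible. Since $\theta s<1$, it has no disagreements. Let $x$ be the question at which its path leaves the true path. Then the pair $\{x,v\}$ is flipped. The true path has at most $N_r$ questions and $r\le15$, so this has probability at most $N_rp=O(Kp/r)$.

Third, a false leaf of size $s\ge\max\{r,16\}$ may be plausible. Suppose it has $j$ misplaced vertices. Each of their rows must contain at least $s/2-\theta s\ge s/4$ flips. So there are at least $js/8$ flips in a fixed set of at most $js$ pairs, which has probability at most $(2^sp^{s/8})^j$. Since $K^2p\le1$ and $s\ge16$,
\[
2N_s^2\,2^sp^{s/8}\le18\,s^6\,2^s\,p\cdot p^{s/8-2}=O(p\,2^{-s}).
\]
This is at most $1/2$ when $c_0$ is small. Summing over $j\ge1$ and $s$ with Lemma~\ref{lem:count} gives $O(p\,2^{-r})$.

The total is $O(Kp/r)$, which is at most $1/(Kr)$ for small $c_0$. \qed
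\end{proof}

\subsubsection*{Selecting among candidates.}
The next lemma does not use the oracle. The family $\cF$ holds all candidate clusters, and $\cD$ holds our best guesses.

\begin{lemma}\label{lem:select}
Let $\cF$ be a family of nonempty vertex sets that includes all singletons, and let $\cD\subseteq\cF$ consist of disjoint sets. In time polynomial in $|\cF|$ and the input length we can sample a clustering with the following property. For every partition $\cP'\subseteq\cF$ of $V$, its expected cost is at most $\cost(\cP')+\Delta$, where $\Delta$ is the weight of the positive edges cut by $\cP'$ that have an end in a part of $\cP'\setminus\cD$.
\end{lemma}

\begin{proof}
Take variables $z_B\ge0$ for $B\in\cF$ and $y_D\ge0$ for $D\in\cD$. Write $y_u=y_D$ if $u\in D\in\cD$, and $y_u=0$ if there is no such $D$. Require $y_u+\sum_{B\ni u}z_B=1$ for every $u$. Let $\chi_{uv}$ be $1$ if one set of $\cD$ contains both $u$ and $v$, and $0$ otherwise. Define
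\[
\mathrm{sep}_{uv}=(1-\chi_{uv})\max\{y_u,y_v\}+\!\!\sum_{|B\cap\{u,v\}|=1}\!\!z_B,
\qquad
\mathrm{join}_{uv}=\chi_{uv}\,y_u+\!\sum_{B\supseteq\{u,v\}}\!z_B.
\]
Minimize $\sum_{E^+}w_{uv}\,\mathrm{sep}_{uv}+\sum_{E^-}w_{uv}\,\mathrm{join}_{uv}$ by linear programming.

Given $\cP'$, set $y_B=1$ on $\cP'\cap\cD$, set $z_B=1$ on $\cP'\setminus\cD$, and set all other variables to zero. Then $\mathrm{join}_{uv}$ indicates whether $u,v$ share a part. The value $\mathrm{sep}_{uv}$ is $0$ inside a part, $1$ between two parts that are both in $\cD$, and $2$ otherwise. So the optimum is at most $\cost(\cP')+\Delta$.

To round, we form weighted collections of disjoint sets. Each $B\in\cF$ gives the collection $\{B\}$, of weight $z_B$. Each distinct collection $\{D\in\cD:y_D>t\}$ has as its weight the length of the set of $t\in[0,1]$ that produce it. The collections covering any one vertex have total weight $1$. Go through the collections of positive weight in weighted random order. For each set of the current collection, make its still unclustered vertices a new cluster.

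Vertices $u$ and $v$ end up together exactly when the first collection that covers either of them has a set containing both. Among the collections covering $u$ or $v$, those with such a set have weight $\mathrm{join}_{uv}$, and the others have weight $\mathrm{sep}_{uv}$. These two weights add up to at least $1$. So $u,v$ are joined with probability at most $\mathrm{join}_{uv}$, and separated with probability at most $\mathrm{sep}_{uv}$. \qed
\end{proof}

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
$\mathsf{FaultyQueries}(\eps,p)$\\[3pt]
(1) Draw a weighted random order of $E^+$.\\
(2) For each $v$, run $\cT_v$ with every pattern of Lemma~\ref{lem:list}. Among the leaves reached, {\em select} a plausible one of largest size, if there is one.\\
(3) Let $U$ be the set of vertices whose selected leaf is full. Apply Lemma~\ref{lem:contract} with $\eta=1/K$ to the subgraph induced by $U$, obtaining a partition $\cQ$ of $U$. Answer its query $\{u,x\}$ using the set $A$ of the leaf selected for $u$: say Yes if $x\in A$, and otherwise use the vote of $A$.\\
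(4) Let $\cF$ consist of the singletons, the parts of $\cQ$, and the outputs of all non-full leaves reached in step (2).\\
(5) Let $\cD$ consist of the parts of $\cQ$, and every $B\in\cF$ such that the selected leaf of each $v\in B$ outputs $B$.\\
(6) Return the cheaper of the clusterings from Lemma~\ref{lem:select} and Theorem~\ref{thm:old}.
\end{minipage}}
\end{center}

\begin{proof}[of Theorem~\ref{thm:faulty}]
The sets in $\cD$ are disjoint, because each vertex selects at most one leaf. One run and its plausibility check query at most $LN_L$ pairs, and step (3) queries $O(KnL)$ pairs. The number of queries is thus $O(Z^2n^{1+8\delta}KL^4)\le f\cdot n^{1+\eps}$. The running time is polynomial in $Z$ and the input length.

Let $\mathcal E$ be the event that step (2) reaches every true leaf, the conclusion of Lemma~\ref{lem:full} holds, and the contraction in step (3) meets its guarantee. Under the first two conditions, $U=U^*$ and all answers in step (3) are correct. So Lemmas~\ref{lem:contract}, \ref{lem:list} and~\ref{lem:full} give $\Pr[\mathcal E]\ge1-3n^{-3}$. By Theorem~\ref{thm:old}, the complement of $\mathcal E$ contributes at most $O(n^{-3}\log n)\,\cost^*\le\cost^*/K$ to the expected cost.

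On $\mathcal E$, let $\cP'$ consist of the parts of $\cQ$ and the parts of $\cP$ outside $U^*$. This is a partition of $V$ that refines $\Cs$, and $\cP'\subseteq\cF$. It differs from $\cP$ only inside $U^*$, where it cuts non-crossing edges of weight at most $\cut^*/K$. By (\ref{eq:refine}),
\[
\cost(\cP')\le\Gamma:=\cost^*+\cut(\cP)-\cut^*+\cut^*/K.
\]
The variable $\Gamma$ is defined and nonnegative whether or not $\mathcal E$ holds, and Lemma~\ref{lem:cheap} gives $\Ex\,\Gamma\le(1+5/K)\,\cost^*$.

In Lemma~\ref{lem:select} we always have $\Delta\le\cost(\cP')$. So the expected cost of the output is at most $(2+11/K)\,\cost^*$. This proves the first part.

For the second part, choose $c$ so that $p\le c\,\eps^2$ implies $p\le c_0/K^2$. On $\mathcal E$, every vertex that is not confused selects its true leaf. So each part of $\cP'\setminus\cD$ is a part of $\cP$ outside $U^*$ that contains a confused vertex.

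Fix the edge order, and let $B$ be a part of $\cP$ outside $U^*$. By Lemma~\ref{lem:local}, the true leaf of each $v\in B$ has size at least $|B|$. By Lemma~\ref{lem:confused}, $B$ contains a confused vertex with probability at most $1/K$. Each cut edge touches two parts, so
\[
\Ex[\mathbf1_{\mathcal E}\,\Delta]\le\frac2K\,\Ex\,\cut(\cP)\le\frac4K\,\cost^*.
\]
The expected cost is therefore at most $(1+10/K)\,\cost^*\le(1+\eps)\,\cost^*$. \qed
\end{proof}

\section{Conclusion and Open Problems}

On general weighted graphs, a same-cluster oracle with any fixed error rate below $1/2$ allows an expected ratio of $2+\eps$. An exact oracle allows a constant ratio with any fixed positive number of queries per vertex on average.

We do not know whether the constant $2$, or the quadratic relation between $p$ and $\eps$, is best possible in Theorem~\ref{thm:faulty}. It would also be useful to make its running time polynomial in $1/\eps$ for fixed $p$. Finally, for a faulty oracle, our results give ratio $O(\log\log n)$ with $n/\log n$ queries and a constant ratio with $O(n^{1+\eps})$ queries. We leave open whether $O(n)$ faulty queries suffice for a constant ratio.

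\end{document}
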